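# Private Inference in the Presence of Loops: A Trichotomy for Multi-Agent Systems with Positive Tables and Passive Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiply sectioned Bayesian networks (MSBNs) arrange agents in a hypertree, and the privacy of agents has been offered as a reason why they must. That argument covers only messages that are marginal distributions. We allow arbitrary protocols and ask when each agent can obtain its exact posterior while no admissible coalition learns more than the posteriors of its members. We assume that agents follow the protocol and hold strictly positive tables, and we ask for a protocol for every choice of finite state spaces.

For all subdomains, connected networks and families of coalitions, we prove that one of three cases holds. In the first, perfect privacy is possible without any assumption. In the second, key agreement suffices and its infinitely-often version is necessary. In the third, oblivious transfer is necessary and sufficient. The third case has a purely combinatorial description. The first has an exact criterion, which becomes graphical when the network is complete, or when it is the junction graph and no variable has more than two owners. In particular, if agents do not collude, no hypertree is needed: perfect privacy is possible on every connected junction graph.

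## 1 Introduction

An MSBN lets cooperating agents, each of which knows one subdomain of a large problem, reason as if they had pooled their knowledge (20). The study from which we start (1) asks whether the restrictions of this framework are necessary. From the privacy of agents it concludes that every message is a marginal over shared variables. It then shows that such messages fail on a loop of three agents, and arrives at the hypertree.

Privacy, however, restricts what agents learn, and leaves the form of their messages free. What they can learn also depends on who can talk to whom and on who may collude. The question behind (1) therefore remains open. Which loops are compatible with privacy, and what does it take to tolerate the others?

Kearns, Tan and Wortman (12) gave cryptographic versions of belief propagation in which each party learns only its own result, and (5) gives a system for confidential inference across several Bayesian networks. These constructions do not determine which assumptions are necessary. The theory of secure computation says when *every* function can be computed privately: with an honest majority (3), against general coalitions (11), and in incomplete networks (16). Characterizations for individual functions cover outputs with two or three values (7; 14), and single curious agents in certain networks (2). None of this decides our question. We shall see that inference is often private in systems where general secure computation is impossible.

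In this paper we classify all systems, for passive coalitions and positive tables. We cut the domain into irreducible loops, called *blocks*. A block can be run by a simulated agent, and this agent need not be protected from coalitions whose posteriors already determine the belief over the block. Conversely, any two maximal parts of a block can be made to compute the conjunction of two secret bits. Together these facts give the trichotomy.

Sections 2 and 3 set up the model, and Section 4 states the classification. Sections 5 and 6 prove its two directions. Section 7 returns to the necessity of the hypertree, and Section 8 concludes.

## 2 Overview of organizations and their loops

An *organization* consists of agents $1,\dots,n$ with nonempty subdomains $N_1,\dots,N_n$ covering a finite set $V$ of variables. Agent $i$ *owns* a set $F$ if $F\subseteq N_i$. A *face* is a set, possibly empty, that has an owner. The *junction graph* $J$ links agents that share a variable.

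A *junction tree* is a tree of sets in which the nodes containing any one variable are connected. The intersection of two adjacent nodes is their *separator*. The organization is a *hypertree* if its subdomains can be arranged in a junction tree.

Fix finite state spaces and an integer $M$. Agent $i$ holds a table $\phi_i(x_{N_i})$ with entries in $\{1,\dots,M\}$. Up to scaling, this is the product of its local knowledge and the likelihood of its evidence. A *profile* $\phi=(\phi_1,\dots,\phi_n)$ defines
$$P(x)=\frac1Z\prod_i\phi_i(x_{N_i}).$$
The *posterior* of agent $i$ is the marginal $P_{N_i}$.

Call two variables adjacent if they have a common owner.

**Definition 1** A set $K\subseteq V$ is *prime* if $K\setminus F$ is connected or empty for every face $F$. A *block* is a maximal prime set that is not a face. The *facets* of a prime set $K$ are the maximal sets among the $N_i\cap K$.

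Every face is prime and is its own only facet. An agent owns at most one facet of a given prime set. The loop of (1), with subdomains $\{a,b\}$, $\{a,c\}$, $\{b,c,d\}$, has one block $\{a,b,c\}$ with three facets.

The following decomposition is known (15). We include its short proof.

**Lemma 2** There is a junction tree, whose nodes we call *bags*, such that every bag is a nonempty face or a block, every separator is a face, and every subdomain lies in a bag.

Proof: We show by induction that each nonempty $W\subseteq V$ has a junction tree of nonempty prime subsets, with faces as separators, such that every prime subset of $W$ lies in a bag.

If $W$ is prime, take one bag. Otherwise some face $F\subseteq W$ divides $W\setminus F$ into nonempty parts $W_1,W_2$ with no adjacency between them. Take the trees of $W_1\cup F$ and $W_2\cup F$ and link two bags containing $F$. A prime set cannot meet both $W_1$ and $W_2$, so it lies in a bag.

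Now let $W=V$. A bag that is not a maximal prime set lies in another bag, and hence in an adjacent one. It then equals a separator, so it is a face. □

For a set $\mathcal X$ of facets of $K$, let $\partial\mathcal X$ consist of the variables that lie both in a facet in $\mathcal X$ and in a facet outside $\mathcal X$.

**Lemma 3** Let $K$ be prime and not a face.

1. $K$ has at least three facets, and each of its variables lies in at least two.
2. If $\mathcal X$ is a nonempty proper set of facets and $\partial\mathcal X$ lies in a facet $F$, then $\mathcal X$ or its complement is $\{F\}$.
3. The facets are connected through shared variables, and remain so when any one is deleted.

Proof: If there were only two facets, their intersection would disconnect $K$. If $v$ lay only in $F$, then $F\setminus\{v\}$ would disconnect $v$ from $K\setminus F$. This proves part 1.

For part 2, let $U$ and $U'$ be the unions of $\mathcal X$ and of its complement. The sets $U\setminus F$ and $U'\setminus F$ partition $K\setminus F$ with no adjacency between them. So one of them is empty, and on that side the only facet is $F$.

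For part 3, the facets are connected because $K$ is. If deleting $F$ disconnected them, one of the resulting classes would contradict part 2. □

## 3 Choice on privacy of agents

A *system* consists of an organization, a connected graph $G$ on the agents, and a family $\mathcal A$ of nonempty sets of agents called *coalitions*. The links of $G$ are private channels. The setting of (1) is $G=J$ with single agents as the coalitions.

The system, the state spaces and $M$ are public. An agent may sum out its unshared variables before a protocol starts, so these need not be disclosed.

A protocol may have any finite number of rounds and any messages. Agents draw independent private random elements of finite sets. Coalitions are *passive*: they follow the protocol but pool their tables, random choices and messages. This pool is the *view* of the coalition.

**Definition 4** Write $\phi\sim_C\tilde\phi$ if every member of $C$ has the same table and the same posterior in the two profiles. A protocol is *perfectly private* if every agent outputs its posterior and, whenever $C\in\mathcal A$ and $\phi\sim_C\tilde\phi$, the view of $C$ has the same distribution under both profiles.

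In the *statistical* version there is a security parameter $k$, and the error probability and the distance between the views are negligible in $k$. In the *computational* version agents run in time polynomial in $k$, and the views need only be indistinguishable by uniform probabilistic polynomial-time tests.

A system is perfectly, statistically or computationally *solvable* if such a protocol exists for every choice of finite state spaces and of $M$.

Each protocol has finitely many possible inputs, so this agrees with the usual definition by simulation.

We use two standard primitives, both for passive parties.

- In *key agreement*, a sender conveys a bit to a receiver over a public channel with negligible error, and the transcripts for the two values of the bit are indistinguishable. In the *infinitely-often* version, correctness is required only on an infinite set of values of $k$.
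- In *oblivious transfer*, a receiver obtains one of the sender's two bits. It learns nothing about the other bit, and the sender does not learn which bit was chosen.

Oblivious transfer implies key agreement (9). With private channels between all agents, it also yields a protocol for every finite function that is computationally private against all coalitions (10).

Key agreement secure against unrestricted tests does not exist, even infinitely often. Given the transcript, the receiver's output is independent of the sender's bit, so an eavesdropper can sample an equally good guess.

## 4 On the three types of systems

**Definition 5** Let $K$ be prime and $C$ a coalition. A *witness of $K$ against $C$* is an owner of a facet of $K$ that no member of $C$ owns.

A system has *overlap* if the following holds for every block $K$ and all $C,D\in\mathcal A$, possibly equal. Whenever $i$ and $j$ are witnesses of $K$ against $C$ and $D$ respectively, the component of $G-C$ containing $i$ meets the component of $G-D$ containing $j$.

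A block is *split* if it has witnesses against each of two coalitions that together contain all agents.

A split block violates overlap. Whether a block is split does not depend on $G$.

**Definition 6** A system is *insulated* if the following holds for all state spaces, all $M$ and all $C\in\mathcal A$. Whenever $\phi\sim_C\tilde\phi$ and $Q$ is a component of $G-C$, replacing the tables of $Q$ in $\phi$ by those of $\tilde\phi$ changes the posterior of no agent outside $Q$.

A system is *variable-connected* if, for each $C\in\mathcal A$ and each variable $v$, the following agents all lie in the same component of $G-C$: the owners of $v$ outside $C$, and the witnesses against $C$ of all blocks containing $v$.

**Theorem 7** With positive tables and passive coalitions, every system is of exactly one of three types.

1. *It is insulated and has overlap.* Then it is perfectly solvable.
2. *It is not of type 1, and no block is split.* Then it is not statistically solvable. It is computationally solvable if key agreement exists, and only if infinitely-often key agreement exists.
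3. *Some block is split.* Then it is not statistically solvable. It is computationally solvable if and only if oblivious transfer exists.

Moreover, a variable-connected system with overlap is of type 1.

The conditions can be read as follows. A coalition that owns every facet of a block already knows the belief over that block. Against any other coalition, the block must be kept in the part of the network where its witnesses are. Overlap says that any two such parts have an agent in common, which is what secret-shared computation needs.

Insulation concerns coalitions that cut the network. Such a coalition sees everything passing between the parts. A change that it must not notice therefore cannot have effects across the cut.

## 5 On the sufficiency of the conditions

In Sections 5.1 and 5.2 we assume that the system has overlap and is either insulated or variable-connected. In both cases:

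> (L) Two agents outside a coalition $C$ that share a variable lie in the same component of $G-C$.

For a variable-connected system this is immediate. For an insulated system, suppose that $i$ and $j$ share $v$ and lie in different components. Let all variables take values in $\{0,1\}$ and let all tables of $\phi$ equal $1$. Obtain $\tilde\phi$ by giving $i$ the table $1+x_v$ and $j$ the table $2-x_v$. The two profiles define the same $P$. Replacing only the table of $i$ changes the posterior of $j$, which contradicts insulation.

### 5.1 Simulated agents

We use the theorem of Hirt and Maurer (11). Suppose all agents have private channels to each other, and no two sets of a given family together contain all agents. Then every finite function has a protocol in which the distribution of the view of each set in the family depends only on its inputs and outputs.

The next lemma carries this over to $G$ with the edge masks of Chaum (6). See (16) for a general treatment of incomplete networks.

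**Lemma 8** Let $\mathcal B$ be a family of nonempty, pairwise intersecting sets of agents, each connected in $G$. Every finite function has a protocol on $G$ such that, for each $B\in\mathcal B$, the distribution of the view of the agents outside $B$ depends only on their inputs and outputs.

Proof: The theorem just quoted applies to the complements of the sets in $\mathcal B$. It remains to emulate a channel from $i$ to $j$.

Regard the message as an element of a finite abelian group. The two ends of each link of $G$ share a fresh uniform group element, which one adds and the other subtracts. Agent $l$ forms its signed sum $y_l$, adding the message if $l=i$. All $y_l$ with $l\ne j$ are forwarded to everyone. Agent $j$ recovers the message as $\sum_l y_l$.

Fix the elements on the links not inside $B$. Since $B$ is connected, $(y_l)_{l\in B}$ is uniform subject to its sum. If $i,j\in B$, then $y_j$ is withheld, so the outsiders' view is independent of the message. Otherwise the message belongs to their view in the original protocol, and their view of the emulation can be sampled from it. □

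Take the tree of Lemma 2 and attach each agent $i$ as a leaf, with set $N_i$, to a bag containing $N_i$. The result $T$ is a junction tree whose separators $S_e$ are faces. Assign to each edge a *courier*, an agent that owns its separator. The courier of an agent's edge is that agent.

Fix a coalition $C$.

- An agent node $i$ is *hidden* if $i\notin C$. Its *home* is the component of $G-C$ containing $i$.
- A bag is *hidden* if it has a witness against $C$. Its *home* is the component containing all its witnesses. This is well defined by (L) for faces, and by overlap with $D=C$ for blocks.
- An edge is *exposed* if a member of $C$ owns its separator.

We need three facts.

**(F1)** *The homes of a node, over all coalitions from which it is hidden, intersect pairwise.* For an agent or a face they all contain a fixed agent. For a block this is overlap.

**(F2)** *Every edge at a node that is not hidden is exposed.* For an agent this is clear. For a bag, the separator lies in a facet, and every facet has an owner in $C$.

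**(F3)** *If an edge is not exposed, both ends are hidden, they have the same home, and this home contains the courier.* Indeed, $S_e$ is nonempty and all its owners are outside $C$. By (L) they lie in one component. An end that is an agent is one of these owners. An end that is a bag has a facet containing $S_e$, and any owner of that facet is both a witness and an owner of $S_e$.

### 5.2 Masked propagation

Give every bag the table $1$. For a directed edge $e$, call the nodes on the side of its tail the nodes *behind* $e$, and write $\bar e$ for the reverse edge. Let $m_e(x_{S_e})$ be the product of the tables behind $e$, summed over the variables of those nodes that lie outside $S_e$.

These are the usual junction tree messages (17). Each is computed from the table of its tail and the other messages into its tail. We have $m_em_{\bar e}=ZP_{S_e}$. For a subtree $X$, the marginal $P_X$ on its variables satisfies
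$$ZP_X=\prod_{u\in X}\phi_u\prod_{e\text{ entering }X}m_e. \tag{E1}$$

Let $L$ be $M^n$ times the number of joint states. Then $Z$, the entries of all messages, and the entries of all $ZP_{N_i}$ are integers in $[1,L]$. Choose a prime $p>2L^2$ and compute in $\mathbb F_p$.

A *mask* is a family $\rho=(\rho_u)$ of $\mathbb F_p^*$-valued tables, one for each node of $T$, whose product is a constant function. Masks form a finite abelian group $\Gamma$. They are a finite-field version of reparameterization (19).

Let $\rho_e$ be the product of the $\rho_u$ behind $e$. Since $\rho_e\rho_{\bar e}$ is constant, $\rho_e$ depends only on variables that occur on both sides of $e$, that is, on $x_{S_e}$. Hence multiplying the tables by $\rho$ turns $m_e$ into $m_e\rho_e$.

The protocol has three steps.

1. Each agent $j$ draws a uniform mask $\rho^j\in\Gamma$. Put $\rho=\prod_j\rho^j$.
2. The masked messages $m_e\rho_e$ are computed in the usual order. For an edge $e$ with tail $u$, the agents apply Lemma 8 to the family of homes of $u$, which (F1) permits. Each agent $j$ supplies $\rho^j_u$. The couriers supply the other masked messages into $u$. If $u$ is an agent, it supplies its table. Only the courier of $e$ receives the output.
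3. Agent $i$ multiplies the two masked messages on its own edge.

Step 3 gives a nonzero scalar multiple of $ZP_{N_i}$ modulo $p$. Two distinct ratios of integers in $[1,L]$ are distinct modulo $p$. Agent $i$ therefore recovers all ratios of entries of $P_{N_i}$, and so its exact posterior. This treatment of rationals follows (8).

To prove privacy, fix $C$. Define its *record* to consist of:

- the tables of $C$;
- the masked messages on exposed edges;
- all $\rho^j_u$, except those for which $u$ is hidden and $j$ lies in the home of $u$.

Condition on all tables and masks. The inputs and outputs of the calls in step 2 are then fixed, and the calls use independent randomness. If $u$ is not hidden, all inputs of a call at $u$ are in the record, by (F2). If $u$ is hidden, the inputs and outputs of all agents outside its home are in the record, by (F3), and these agents include $C$. By Lemma 8, the conditional distribution of the view of $C$ depends only on the record.

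It remains to show that equivalent profiles give the record the same distribution. The next lemma says that, on exposed edges, any change invisible to $C$ looks like a change of mask.

**Lemma 9** Let $\phi\sim_C\tilde\phi$. There is a mask $\gamma$ such that $m_e\gamma_e=\tilde m_e$ for both directions of every exposed edge. Moreover $\gamma_u=1$ unless $u$ is hidden and its home contains an agent whose two tables differ.

Proof: Work first with positive rationals. Put $z=\tilde Z/Z$ and $\delta_e=\tilde m_e/m_e$. On an exposed edge $P_{S_e}=\tilde P_{S_e}$, so
$$\delta_e\delta_{\bar e}=z. \tag{E2}$$
Cut $T$ at all exposed edges. For each resulting piece $X$ put
$$a_X=z\Big/\prod_{e\text{ entering }X}\delta_e .$$

Suppose no table in $X$ differs between the profiles. By (E1), $\tilde P_X/P_X=1/a_X$. Therefore
$$\sum(\tilde P_X-P_X)\log\frac{\tilde P_X}{P_X}=\sum_{e\text{ entering }X}\ \sum(\tilde P_{S_e}-P_{S_e})\log\delta_e=0,$$
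where the unlabelled sums run over states. Every term on the left is nonnegative, so $\tilde P_X=P_X$ and $a_X=1$. (This is the classical uniqueness argument for log-linear models (4).) On such a piece set $\gamma_u=1$.

On every other piece, place the factor $1/\delta_e$ at the head of each entering edge $e$, and the factor $z$ at one node. Such a piece contains an agent outside $C$ whose tables differ. By (F3), all its nodes are hidden and have the home of that agent.

Now $\prod_{u\in X}\gamma_u=a_X$ for every piece. If $r$ pieces lie behind an exposed edge $e$, they are joined by $r-1$ exposed edges. By (E2),
$$\gamma_e=\frac{z^r}{z^{r-1}\delta_{\bar e}}=\delta_e .$$
The same count shows that the product of all the $\gamma_u$ is the constant $z$. All numerators and denominators involved are products of integers in $[1,L]$, so reduction modulo $p$ gives the required mask. □

For a component $Q$ of $G-C$, let $\gamma^Q$ agree with $\gamma$ on the nodes with home $Q$ and equal $1$ elsewhere. We may assume that every $\gamma^Q$ is itself a mask.

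- If the system is insulated, pass from $\phi$ to $\tilde\phi$ one component at a time. All intermediate profiles are equivalent for $C$. It therefore suffices to treat profiles that differ within a single $Q$, and then $\gamma=\gamma^Q$.
- If the system is variable-connected, hidden nodes with different homes share no variable. The functions $\prod_u\gamma^Q_u$ then depend on disjoint sets of variables. Their product is constant, so each is constant.

Choose an agent $j_Q$ in each $Q$ and replace $\rho^{j_Q}$ by $\rho^{j_Q}\gamma^Q$. This is a bijection on the random masks, and it changes none of the $\rho^j_u$ in the record. By Lemma 9, the record of $\phi$ with the new masks equals the record of $\tilde\phi$ with the old ones. The two records thus have the same distribution, and the protocol is perfectly private.

### 5.3 With cryptographic assumptions

Suppose no block is split, and replace $G$ by the complete graph. Then $G-C$ has at most one component, so the system is insulated, and overlap says precisely that no block is split. Section 5.2 gives a perfectly private protocol on the complete graph.

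Send each bit of this protocol by key agreement along a path of the actual network. A coalition containing neither end of the path sees at most the transcript. A hybrid argument over the finitely many bits gives computational privacy.

If oblivious transfer exists, emulate the channels in the same way and apply (10). This solves every system.

## 6 On the necessity of the conditions

### 6.1 A conjunction inside every block

We construct tables under which two facets each carry a secret bit while a third facet receives their conjunction. The construction adapts the parity constraints of Tseitin (18). Primality ensures that no agent sees an intermediate result.

**Lemma 10** Let $S$ and $S'$ be distinct facets of a block, owned by $i$ and $j$. There are state spaces and profiles $\phi^{ab}$, for $a,b\in\{0,1\}$, with entries in $\{1,2,3\}$, such that:

1. Only the table of $i$ depends on $a$, and only that of $j$ depends on $b$.
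2. The posteriors of owners of $S$ depend only on $a$, those of owners of $S'$ only on $b$, and all others only on the product $ab$.
3. Some agent's posterior determines $ab$.

Proof: Let the block $K$ have $m$ facets, and choose a third facet $R$. A state of $v\in K$ is a vector of signs $x_{v,F}$, one for each facet $F\ni v$, whose product is $1$. Variables outside $K$ are binary, and no table will depend on them. Put
$$u_F=\prod_{v\in F}x_{v,F},\qquad u_{\mathcal X}=\prod_{F\in\mathcal X}u_F .$$
The product of all the $u_F$ is $1$.

Set $\epsilon_S=a/2$, $\epsilon_{S'}=b/2$, and $\epsilon_F=1/2$ for the other facets $F\ne R$. For each $F\ne R$ give one owner the table $2(1+\epsilon_Fu_F)$, using $i$ for $S$ and $j$ for $S'$. All other tables are $1$. Then
$$P\ \propto\ \sum_{\mathcal X\not\ni R}\Big(\prod_{F\in\mathcal X}\epsilon_F\Big)u_{\mathcal X}.$$

If $v\in\partial\mathcal X$, then $u_{\mathcal X}$ contains a nonempty proper subset of the signs of $v$, so summing over $v$ annihilates it. In the marginal on a facet $F$, only terms with $\partial\mathcal X\subseteq F$ survive. By Lemma 3, these are among $\mathcal X=\emptyset$, $\mathcal X=\{F\}$ and the complement of $\{F\}$. Since $R\notin\mathcal X$, we obtain
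$$P_F\propto1+\epsilon_Fu_F\quad(F\ne R),\qquad P_R\propto1+2^{1-m}ab\,u_R .$$

Every variable of $K$ lies in at least two facets, so the marginal on a proper subset of a facet is uniform. An agent that owns no facet therefore has a uniform posterior. All three statements follow. □

A variable in $d$ facets uses $2^{d-1}$ states. When no variable has more than two owners, all variables are binary.

If no member of $C$ owns $S$ and no member of $D$ owns $S'$, the lemma gives
$$\phi^{00}\sim_C\phi^{10},\qquad\phi^{00}\sim_D\phi^{01}. \tag{E3}$$

### 6.2 Systems that are not of type 1

We show that solvability of such a system yields infinitely-often key agreement. We use the standard device of letting two parties simulate the two sides of a cut (7). In the computational case, tests run in polynomial time. In the statistical case, tests and parties are unrestricted, and the conclusion is impossible by Section 3.

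Define a *blind test* to be a two-party protocol with input bits $a,b$ that ends with a public bit and has two properties:

- Up to negligible error, the public bit is $0$ on inputs $(1,0)$ and $(0,1)$, and $1$ on $(1,1)$.
- The transcripts on $(1,0)$ and $(0,1)$ are indistinguishable.

**Lemma 11** A blind test yields key agreement.

Proof: The parties choose $a,b$ at random and run the test on $(a,b)$ and on $(1-a,1-b)$. They accept if both public bits are $0$. Up to negligible error, this happens exactly when $a\ne b$.

They make at most $k$ independent attempts. After the first acceptance, the sender announces its secret bit XOR $a$, and the receiver decodes with $a=1-b$. The accepted transcripts come from inputs $(1,0),(0,1)$ if $a=1$ and from $(0,1),(1,0)$ if $a=0$. These two cases are indistinguishable, so the secret is hidden. □

**Suppose insulation fails**, for $C$, $Q$ and $\phi\sim_C\tilde\phi$. The first party simulates $Q$, using the tables of $\tilde\phi$ if $a=1$ and those of $\phi$ if $a=0$. The second simulates all other agents, using $\phi$ if $b=1$ and $\tilde\phi$ if $b=0$. It announces whether any of its outputs differs from the posterior under the profile it selected.

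Inputs $(1,0)$ and $(0,1)$ run the protocol on $\tilde\phi$ and $\phi$, so the public bit is $0$. Input $(1,1)$ runs it on the mixed profile, so the public bit is $1$. Every link leaving $Q$ ends in $C$, so the messages between the parties belong to the view of $C$. This is a blind test.

**Suppose insulation holds but overlap fails.** There are then witnesses $i$ and $j$ against $C$ and $D$, with facets $S$ and $S'$, that lie in disjoint components $A$ of $G-C$ and $B$ of $G-D$. We have $S\ne S'$, since otherwise (L) would put $j$ in $A$.

Take the profiles of Lemma 10. Let $\tau_A^{ab}$ and $\tau_B^{ab}$ be the messages on the links leaving $A$ and $B$. They belong to the views of $C$ and $D$ respectively. Writing $\approx$ for indistinguishability, (E3) gives
$$\tau_A^{00}\approx\tau_A^{10},\qquad\tau_B^{00}\approx\tau_B^{01}.$$
There are two cases.

*Case 1: $\tau_A^{00}\approx\tau_A^{01}$.* One party simulates $A$ with input $a$, and the other simulates the remaining agents with input $b$. A party that learns $ab$ announces it. This is a blind test.

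*Case 2: some test distinguishes $\tau_A^{00}$ from $\tau_A^{01}$ with advantage at least $k^{-c}$ for infinitely many $k$.* The sender simulates $B$, with its secret bit as $b$. The receiver simulates the other agents with $a=0$. These include $A$, so the receiver sees $\tau_A^{0b}$.

They make $k^{2c+1}$ independent runs. The receiver compares the acceptance frequency of the test with the frequencies in equally many private simulations of each value of $b$, and picks the closer one. By Hoeffding's inequality, its error is exponentially small for those infinitely many $k$. An eavesdropper sees only independent copies of $\tau_B^{0b}$, which hide $b$. This is infinitely-often key agreement.

Thus no system of type 2 or 3 is statistically solvable, and computational solvability of such a system implies infinitely-often key agreement. In particular, a variable-connected system with overlap is of type 1, since Section 5 solves it perfectly.

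### 6.3 Split blocks

Let $C\cup D$ contain all agents, and let $i$ and $j$ be witnesses of a block against $C$ and $D$. Their facets differ, since an owner of a common facet would lie outside $C\cup D$.

Use the profiles of Lemma 10. The first party simulates the agents outside $C$, which include $i$ and all belong to $D$. The second simulates $C$, which includes $j$. A party that learns $ab$ announces it.

By (E3), a party whose input is $0$ cannot distinguish the two inputs of the other party. A party whose input is $1$ learns the other input from the result anyway. We therefore have a computationally private protocol for the conjunction of two bits. This function is complete for passive two-party computation, so such a protocol yields oblivious transfer (13).

This completes the proof of Theorem 7. □

## 7 On the necessity of hypertree

We first record what Section 5.3 showed for complete networks. Tables are positive except in Proposition 16.

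**Corollary 12** If $G$ is complete, a system is of type 3 if some block is split, and of type 1 otherwise.

In Corollaries 13 and 14, $J$ is connected and $G=J$, as in (1). Agents then communicate only if they share a variable.

**Corollary 13** If all coalitions are single agents, the system is of type 1, whatever its loops. If every nonempty set is a coalition, it is of type 1 for a hypertree and of type 3 otherwise.

Proof: A single agent $c$ owns at most one facet of a block. By Lemma 3, the facets that $c$ does not own are connected through shared variables and cover the block. Hence the system is variable-connected. Any two agents leave some facet unowned, and an owner of that facet is a witness against both. This gives overlap.

For the second statement, we check that an organization is a hypertree exactly when it has no block. In a junction tree of subdomains, a prime set lies within one side of every edge. Orient each edge toward such a side. A sink then contains the prime set, so there is no block. Conversely, if there is no block, every bag of $T$ lies in an agent node and hence in a neighbor. Contracting the bags one at a time into such neighbors gives a junction tree of subdomains.

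With no block, overlap is vacuous and the system is variable-connected. If there is a block, it is split by the owners of one facet and the remaining agents. □

The first statement is consistent with the counterexample of (1), because our messages are not marginals. It shows that the privacy of individual agents does not force messages to be marginals, and does not force a hypertree.

Between these two extremes, the answer depends on how well each loop is connected internally. Call a maximal 2-connected subgraph of $J$ with at least three agents a *loop component*.

**Corollary 14** Suppose no variable has more than two owners. The system is of type 1 if and only if, for every loop component $B$ and all coalitions $C,D$ neither of which contains $B$, the graph $B-C$ is connected and $B\not\subseteq C\cup D$.

In particular, suppose $J$ has a loop and the coalitions are the nonempty sets of at most $t$ agents. Then the system is:

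- of type 1 if every loop component is $(t+1)$-connected and has more than $2t$ agents;
- of type 3 if $2t\ge n$;
- of type 2 in all remaining cases.

Proof: Let $K_B$ consist of the variables shared by two agents of $B$. It is not a face. Since $B$ stays connected when any agent is deleted, $K_B$ is prime.

Conversely, let $K$ be prime and not a face. Each of its variables lies in two facets and has at most two owners. So the agents meeting $K$ correspond one-to-one to its facets. By Lemma 3 they form a 2-connected subgraph with at least three agents, whence $K\subseteq K_B$ for some $B$.

The blocks are therefore the disjoint sets $K_B$, and the witnesses against $C$ are the agents of $B\setminus C$. A simple path between agents of $B$ stays in $B$, and all paths from a given outside agent first enter $B$ at the same agent. Hence overlap is the stated condition. It implies that the system is variable-connected, because both owners of a variable of $K_B$ lie in $B$.

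For thresholds, the condition says that $B$ is $(t+1)$-connected and $|B|>2t$. Two coalitions can contain all agents only if $2t\ge n$, and in that case they can be chosen so that each misses an agent of $B$. □

For a ring of five agents, perfect privacy is possible against single agents. Against pairs the system is of type 2, and against triples it is of type 3.

Loops can also coexist with very large coalitions. In Corollary 14, let all loop components be triangles, and allow every coalition that does not contain exactly two agents of any triangle. The system is of type 1, although such coalitions may disconnect the network and two of them may contain all agents.

The next example shows why Theorem 7 cannot use variable-connectedness in place of insulation.

**Example 15** Let $N_1=\{a,b\}$, $N_2=\{a,c\}$, $N_3=\{b,c\}$ and $N_4=\{a\}$. Let $G=J$, and let $C=\{1,2\}$ be the only coalition. Overlap holds. The system is not variable-connected, since $C$ separates agent 4 from the witness 3.

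For states $s,s'$ of $a$, put $w=\sum_{b,c}\phi_1(s',b)\phi_2(s,c)\phi_3(b,c)$. Then
$$\sum_bP_{N_1}(s,b)\frac{\phi_1(s',b)}{\phi_1(s,b)}=\frac{\phi_4(s)\,w}{Z},\qquad
\sum_cP_{N_2}(s',c)\frac{\phi_2(s,c)}{\phi_2(s',c)}=\frac{\phi_4(s')\,w}{Z}.$$
So the tables and posteriors of $C$ determine $\phi_4$ up to a scalar. If $\phi\sim_C\tilde\phi$, replacing $\phi_4$ changes no posterior. Replacing $\phi_3$ produces $\tilde P$, which changes none of the posteriors of agents 1, 2 and 4. The system is insulated, and hence of type 1.

Finally, positivity is what makes the structure of the domain relevant.

**Proposition 16** Let $J$ be connected, and allow zero entries subject to $Z>0$. A system is then perfectly solvable if and only if, for all $C,D\in\mathcal A$, every component of $G-C$ meets every component of $G-D$. In that case every finite function can be computed privately.

Proof: The condition makes each $G-C$ connected or empty, and Lemma 8 applies.

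If it fails, take $i$ and $j$ in disjoint components. Let all variables be binary, and let every table force its variables to be equal. Let $i$ forbid the all-ones state when $a=0$, and let $j$ forbid it when $b=0$. Every posterior depends only on $ab$ and determines it, so (E3) holds. The two cases of Section 6.2 then exclude even statistical privacy. □

## 8 Conclusion

Our analysis rests on the following choices:

1. Agents hold positive tables and compute exact posteriors over their own subdomains.
2. The pattern of shared variables is public, and all finite state spaces must be handled.
3. Messages are unrestricted but travel along the links of a given network.
4. Coalitions are passive and may learn nothing beyond their own tables and posteriors.

Under these choices, every system is perfectly solvable, or is tied to key agreement, or is equivalent to oblivious transfer. A hypertree is unnecessary when agents do not collude. When they do, a designer can keep any loop for which overlap and insulation hold, and Theorem 7 names the cryptographic assumption that tolerates the others.

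Three questions remain open. We have no graphical test for insulation in a general network. The lower bounds use state spaces that grow with the number of owners of a variable, so the classification for fixed small state spaces may differ. For type 2, the necessity of key agreement is proved only in its infinitely-often form.

## References

(1) The source paper, a study of the necessity of MSBNs for representing uncertain knowledge in cooperative multi-agent distributed interpretation systems.

(2) A. Beimel. On private computation in incomplete networks. *Distributed Computing*, 2007.

(3) M. Ben-Or, S. Goldwasser and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*, 1988.

(4) M. W. Birch. Maximum likelihood in three-way contingency tables. *J. Royal Statistical Society B*, 1963.

(5) CCBNet: Confidential collaborative Bayesian networks inference. arXiv:2405.15055, 2024.

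(6) D. Chaum. The dining cryptographers problem. *J. Cryptology*, 1988.

(7) B. Chor and E. Kushilevitz. A zero-one law for Boolean privacy. *SIAM J. Discrete Mathematics*, 1991.

(8) P.-A. Fouque, J. Stern and G.-J. Wackers. CryptoComputing with rationals. *Financial Cryptography*, 2002.

(9) Y. Gertner, S. Kannan, T. Malkin, O. Reingold and M. Viswanathan. The relationship between public key encryption and oblivious transfer. *FOCS*, 2000.

(10) O. Goldreich, S. Micali and A. Wigderson. How to play any mental game. *STOC*, 1987.

(11) M. Hirt and U. Maurer. Player simulation and general adversary structures in perfect multiparty computation. *J. Cryptology*, 2000.

(12) M. Kearns, J. Tan and J. Wortman. Privacy-preserving belief propagation and sampling. *NIPS*, 2007.

(13) J. Kilian, E. Kushilevitz, S. Micali and R. Ostrovsky. Reducibility and completeness in private computations. *SIAM J. Computing*, 2000.

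(14) G. Kreitz. A zero-one law for secure multi-party computation with ternary outputs. *TCC*, 2011.

(15) F. M. Malvestuto and M. Moscarini. Decomposition of a hypergraph by partial-edge separators. *Theoretical Computer Science*, 2000.

(16) V. Narayanan and V. M. Prabhakaran. Oblivious transfer in incomplete networks. *TCC*, 2018.

(17) G. Shafer and P. Shenoy. Probability propagation. *Annals of Mathematics and Artificial Intelligence*, 1990.

(18) G. S. Tseitin. On the complexity of derivation in propositional calculus. *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.

(19) M. Wainwright, T. Jaakkola and A. Willsky. Tree-based reparameterization framework for analysis of sum-product and related algorithms. *IEEE Trans. Information Theory*, 2003.

(20) Y. Xiang. A probabilistic framework for cooperative multi-agent distributed interpretation and optimization of communication. *Artificial Intelligence*, 1996.
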